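\documentclass{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Sample Complexity Bound for\\
Rank Regression from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In rank regression, a learner estimates a linear score on $\R^d$ from $M$ noisy comparisons among $N$ samples.
For Gaussian features, Kad\i o\u{g}lu, Tian, Dy, Erdo\u{g}mu\c{s} and Ioannidis bounded the error of an averaging estimator, even though comparisons that share a sample are dependent.
We give a short proof of their theorem, in which a single martingale with $N+M$ increments accounts for all of the dependence.
The proof has explicit constants.
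It also shows that, at fixed confidence and for a covariance bounded below, $O(d/\epsilon^2)$ samples and $O(d/\epsilon^2)$ comparisons give accuracy $\epsilon\le 1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that samples with feature vectors in $\R^d$ are ordered by an unknown linear score.
An oracle is shown random pairs and reports, with noise, which member of each pair scores higher.
The task is to recover the direction of the score from these reports.

Kad\i o\u{g}lu et al.~\cite{K} proposed to average the signed feature differences and multiply by an estimate of the inverse covariance.
Their main theorem is a tail bound for this estimator under Gaussian features.
The obstacle is that a sample may occur in many pairs, so the terms of the average are dependent.
Their proof groups the comparisons by their first sample and splits the fluctuation into four parts.
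It then controls the selection counts, the label averages and the feature norms of all samples.
Seven lemmas lead to a ten-term bound, which is reduced by tuning four parameters.

Our contribution is a proof that needs none of these steps.
We reveal the $N$ feature vectors one at a time, and only afterwards the $M$ comparisons.
While the pairs are still hidden, all samples play the same role, so each one moves the conditional mean of the average by order $1/N$.
Once the features are known, the comparisons are independent, and each one moves it by order $1/M$.
One moment inequality for martingales adds up these increments.
We prove that inequality here by a few lines of calculus.
The only results we import are Stein's identity and the standard singular value bound for a Gaussian matrix.
Both have counterparts in \cite{K}, and neither concerns dependent data.

\section{Related Work}

For \emph{independent observations}, the use of Gaussian regressors to estimate a linear parameter up to scale, with an unknown link, goes back to Brillinger~\cite{Br}.
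Plan, Vershynin and Yudovina~\cite{PVY} give non-asymptotic bounds for averaging estimators in that setting.

Averages over randomly drawn pairs are \emph{incomplete U-statistics}, introduced by Blom~\cite{Bl}.
Cl\'emen\c{c}on, Colin and Bellet~\cite{CCB} analyze them for bounded scalar kernels in two stages.
They first condition on the sample, and then treat the complete U-statistic by Hoeffding's average over permutations.
Maurer~\cite{Ma} proves Bernstein-type bounds, also for bounded scalar kernels, by controlling how often each sample and each pair is drawn.
We borrow from this literature the observation that the drawn terms are i.i.d.\ given the sample.
Applying those bounds here would further require truncating the features and passing from scalars to vectors.
Our argument avoids both steps, as well as the permutations and the counts.

The \emph{martingale tools} are classical.
Revealing independent inputs one by one is the method of bounded differences~\cite{Mc}, and martingale inequalities have been applied to Hilbert-valued U-statistics, including incomplete ones, by Giraudo~\cite{Gi}.
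The moment inequality that we use appears in Rio~\cite{Ri} for real martingales and in Pleis and R\"o\ss ler~\cite{PR} for vectors.
Our proof of it follows the second-derivative computations of Pinelis~\cite[Propositions 2.1 and 2.5]{Pi}.

The closest work is \cite{K} itself, which contains the only earlier proof of the theorem that we know of.
The model, the estimator, the whitening, the use of Stein's identity, and the treatment of the covariance through singular values all come from there.

\section{Problem Formulation}

\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.
For a random vector $Z$, put $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$.
Logarithms are natural.

\medskip
\noindent\textbf{Generative Model.}
We use the model of \cite{K}.
The features $X_1,\dots,X_{2N}$ are i.i.d.\ $\mathcal N(\mu,\Sigma)$ in $\R^d$, and $\lambda_d>0$ is the least eigenvalue of $\Sigma$.
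The indices $I_1,J_1,\dots,I_M,J_M$ are i.i.d.\ uniform on $[N]$ and independent of the features.
Given the features and indices, the labels $Y_m\in\{-1,+1\}$ are independent, and $Y_m=+1$ with probability
\[
  f\big(\beta^\top(X_{I_m}-X_{J_m})\big).
\]
Here $\beta\in\R^d$ is unknown, and $f$ is a continuously differentiable distribution function on $\R$ with $f(-x)=1-f(x)$.
Logistic and Gaussian $f$ give the Bradley--Terry and Thurstone models.

Although a label depends on its own pair, the \emph{triples} $(I_m,J_m,Y_m)$, $m\in[M]$, are i.i.d.\ given the features.

\medskip
\noindent\textbf{Parameter Estimation.}
The estimator of \cite{K} is
\begin{align*}
  \hat\beta&=\frac1M\sum_{m=1}^M Y_m\hat\Sigma^{-1}(X_{I_m}-X_{J_m}),\\
  \hat\Sigma&=\frac1{N-d-2}\sum_{i=N+1}^{2N}(X_i-\hat\mu)(X_i-\hat\mu)^\top,
\end{align*}
where $\hat\mu$ is the average of $X_{N+1},\dots,X_{2N}$.
Its definition requires $N\ge d+3$, which we assume throughout.
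It estimates $c_1\beta$, where
\begin{equation}\label{eq:c1}
  c_1=4\,\E\big[f'(\beta^\top(X_1-X_2))\big].
\end{equation}

\section{Technical Preliminary}

We need three known facts.
The first identifies the mean of the estimator.

\begin{lemma}[Stein's identity \cite{St}]\label{lem:stein}
Let $G\sim\mathcal N(0,\sigma^2I)$ in $\R^d$.
If $g:\R^d\to\R$ is bounded and continuously differentiable, and $\E\|\nabla g(G)\|<\infty$, then $\E[g(G)G]=\sigma^2\,\E[\nabla g(G)]$.
\end{lemma}

The second extends the orthogonality of martingale increments from $L^2$ to $L^p$.
It is proved in \ref{app:mart}.

\begin{lemma}[Martingale moments \cite{Ri,PR}]\label{lem:mart}
Let $p\ge2$, and let $D_1,\dots,D_n$ be $\R^d$-valued martingale differences in $L^p$. Then
\[
  \Big\|\sum_{k=1}^nD_k\Big\|_{L^p}^2\le(p-1)\sum_{k=1}^n\|D_k\|_{L^p}^2 .
\]
\end{lemma}

The third controls the covariance estimate.

\begin{lemma}[{Gaussian singular values \cite[Corollary 5.35]{Ve}}]\label{lem:sv}
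Let $H$ be an $n\times d$ matrix, $n\ge d$, with i.i.d.\ $\mathcal N(0,1)$ entries, and let $u\ge0$.
With probability at least $1-2e^{-u^2/2}$, every singular value $s$ of $H$ satisfies $|s-\sqrt n|\le\sqrt d+u$.
\end{lemma}

\section{Main Results}

We begin with the mean of one summand.

\begin{lemma}\label{lem:mean}
We have $\E[Y_m\Sigma^{-1}(X_{I_m}-X_{J_m})]=(1-1/N)\,c_1\beta$ and $\|c_1\Sigma^{1/2}\beta\|\le\sqrt2$.
If $\beta\ne0$, then $c_1>0$.
\end{lemma}

This follows from Stein's identity; see \ref{app:mean}.
The factor $1-1/N$ is the probability that a pair consists of two different samples.

\begin{theorem}\label{th:main}
Let $C=2\cdot10^4$ and $\epsilon>0$. Suppose that
\begin{equation}\label{eq:hyp}
  \frac{N}{\log^2N}\ge\frac{Cd}{\epsilon^2\lambda_d},
  \qquad
  M\ge\frac{CdN\log^3N}{\epsilon^2\lambda_d},
\end{equation}
and that $N$ is large in at least one of the two senses
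\begin{equation}\label{eq:large}
  \log N\ge\epsilon\sqrt{\lambda_d}
  \qquad\text{or}\qquad
  N\ge Cd\log N .
\end{equation}
Then
\begin{equation}\label{eq:main}
  \Pr\big(\|\hat\beta-c_1\beta\|\ge\epsilon\big)
  \le3\max\Big\{N^{-d},\;e^{-\frac{N\epsilon^2\lambda_d}{Cd\log N}}\Big\}.
\end{equation}
\end{theorem}

This implies Theorem~1 of \cite{K}, with $c_2=3$ and $c_3=C$, since the bound stated there is the larger quantity
\begin{equation}\label{eq:orig}
  c_2N\max\bigg\{\Big(\frac{\sqrt{6\log N}}{N}\Big)^{d},\;e^{-\frac{N\epsilon^2\lambda_d}{c_3d\log N}}\bigg\}.
\end{equation}
Our statement makes two conventions of that paper explicit.

First, \cite{K} writes \eqref{eq:hyp} in $\Omega$-notation and proves the bound for large $N$.
In particular, its Appendix~I assumes $\log N>4\epsilon\sqrt{\lambda_d}$, which is more restrictive than \eqref{eq:large}.
Condition \eqref{eq:large} is automatic when $\epsilon^2\lambda_d\le1$.
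It cannot be omitted: \ref{app:large} shows that \eqref{eq:hyp} alone does not imply the bound \eqref{eq:orig} for any absolute constants.

Second, \cite{K} writes $c_1$ in terms of $X_{I_m}-X_{J_m}$ and takes this difference to be $\mathcal N(0,2\Sigma)$ (Appendices A and J there), which gives \eqref{eq:c1}.
One may prefer to center at the exact mean $(1-1/N)c_1\beta$, and our proof gives \eqref{eq:main} for that center too.
Counting the event $I_m=J_m$ in the expectation of $f'$ would instead add $4f'(0)\beta/N$ to the exact mean.
No bound uniform in $\beta$ can hold around that point, as the shift is unbounded in $\beta$.

\section{Proof of Theorem \ref{th:main}}

We whiten the data, bound the comparison average and the covariance estimate in terms of one parameter $p$, and then choose $p$.
Put
\begin{gather*}
  W_i=\Sigma^{-1/2}(X_i-\mu),\qquad
  S=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2},\qquad
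  v=c_1\Sigma^{1/2}\beta,\\
  Z_m=Y_m(W_{I_m}-W_{J_m}),\qquad
  V=\frac1M\sum_{m=1}^MZ_m .
\end{gather*}
The $W_i$ are i.i.d.\ standard Gaussian vectors, and $\hat\beta-c_1\beta=\Sigma^{-1/2}(S^{-1}V-v)$.
Since $\|v\|\le\sqrt2$ by Lemma~\ref{lem:mean},
\begin{equation}\label{eq:split}
  \sqrt{\lambda_d}\,\|\hat\beta-c_1\beta\|
  \le\|S^{-1}\|\,\|V-v\|+\sqrt2\,\|S^{-1}-I\| .
\end{equation}
For a real number $p\ge2$, let
\[
  r=\sqrt{\frac{p\,(d+p)}{\min\{M,N\}}}\,.
\]
The dependence between comparisons enters only in the next lemma.

\begin{lemma}\label{lem:V}
For every $p\ge2$, we have $\|V-v\|_{L^p}\le7r$.
\end{lemma}

The proof, in \ref{app:V}, applies Lemma~\ref{lem:mart} to the martingale that reveals the features first and the comparisons second.

\begin{lemma}\label{lem:S}
If $p\ge2$ and $36(d+p)\le N$, then $\|S^{-1}-I\|\le18\sqrt{(d+p)/N}$ with probability at least $1-2e^{-p}$.
\end{lemma}

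This is Lemma~\ref{lem:sv} after rescaling; see \ref{app:S}.

On the event of Lemma~\ref{lem:S}, we have $\|S^{-1}\|\le4$ and $\sqrt2\,\|S^{-1}-I\|\le18r$.
By Lemma~\ref{lem:V} and Markov's inequality, $\|V-v\|\le20r$ except with probability at most $(7/20)^p\le e^{-p}$.
When both events occur, the right side of \eqref{eq:split} is at most $98r$.
Hence, for every $M\ge1$,
\begin{equation}\label{eq:general}
  \Pr\big(\sqrt{\lambda_d}\,\|\hat\beta-c_1\beta\|\ge100r\big)\le3e^{-p}
  \quad\text{if } p\ge2 \text{ and } 36(d+p)\le N .
\end{equation}

Now write $t=\epsilon\sqrt{\lambda_d}$ and $L=\log N>1$, and take
\[
  p=\min\Big\{dL,\ \frac{Nt^2}{CdL}\Big\},
\]
so that $3e^{-p}$ is the right side of \eqref{eq:main}.
This choice is admissible in \eqref{eq:general}.
Indeed, given \eqref{eq:hyp}, either case of \eqref{eq:large} yields $N\ge Cd$, and \eqref{eq:hyp} also yields $p\ge L\ge\log C>2$.
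If $t\le L$, multiplying the two terms in the minimum gives $p^2\le NL^2/C\le N^2/C$.
If $N\ge CdL$, then $p\le N/C$.
In both cases $d+p\le2N/\sqrt C\le N/36$.

Finally, $d+p\le2dL$, so the two terms in the minimum give
\[
  p(d+p)\le\frac{2Nt^2}{C}
  \qquad\text{and}\qquad
  p(d+p)\le2d^2L^2\le\frac{2Mt^2}{C},
\]
where the last step uses \eqref{eq:hyp} and $d\le N$.
Thus $100r\le100\,t\sqrt{2/C}=t$, and \eqref{eq:general} implies \eqref{eq:main}. \qed

\section{Conclusion}

The guarantee of \cite{K} follows from one martingale and the usual estimate for a sample covariance.
The intermediate bound \eqref{eq:general} also confirms the suggestion in \cite{K} that the requirement on $M$ can be improved.
For a fixed failure probability and $\epsilon^2\lambda_d\le1$, it is enough that $M$ and $N$ both exceed a constant times $d/(\epsilon^2\lambda_d)$, so $M$ need not grow with $N$.
We have not optimized the constants or the dependence on the failure probability.

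\appendix

\section{Proof of Lemma \ref{lem:mart}}\label{app:mart}

By induction, it suffices to show that
\[
  \|A+D\|_{L^p}^2\le\|A\|_{L^p}^2+(p-1)\|D\|_{L^p}^2
\]
whenever $A,D\in L^p$ and $\E[D\mid A]=0$.
We may assume $\|A\|_{L^p}>0$.
The function $x\mapsto\|x\|^p$ is convex and $C^2$, with Hessian at most $p(p-1)\|x\|^{p-2}I$.
Let $\psi(s)=\E\|A+sD\|^p$ for $s\in[0,1]$.
Differentiation under the expectation is justified by the integrability of $(\|A\|+\|D\|)^p$.
With H\"older's inequality it gives
\[
  \psi'(0)=p\,\E\big[\|A\|^{p-2}A^\top D\big]=0,
  \qquad
  0\le\psi''\le p(p-1)\,\psi^{1-2/p}\,\|D\|_{L^p}^2 .
\]
In particular $\psi\ge\psi(0)>0$.
Since $2/p\le1$, the function $\phi=\psi^{2/p}$ satisfies $\phi'(0)=0$ and
\[
  \phi''\le\tfrac2p\,\psi^{2/p-1}\psi''\le2(p-1)\|D\|_{L^p}^2 .
\]
Taylor's formula gives $\phi(1)\le\phi(0)+(p-1)\|D\|_{L^p}^2$. \qed

\section{Proof of Lemma \ref{lem:mean}}\label{app:mean}

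Let $b=\Sigma^{1/2}\beta$, $G=W_1-W_2\sim\mathcal N(0,2I)$ and $g(x)=2f(b^\top x)-1$.
If $b\ne0$, then $b^\top G$ has a bounded positive density.
As $f'\ge0$ and $\int f'=1$, the constant $c_1=4\E f'(b^\top G)$ is then finite and positive.
For every $b$, Lemma~\ref{lem:stein} gives
\[
  \E[g(G)G]=4\,\E[f'(b^\top G)]\,b=v .
\]
The left side is $\E[Z_m\mid I_m\ne J_m]$, while $Z_m=0$ if $I_m=J_m$.
So $\E Z_m=(1-1/N)v$, and multiplying by $\Sigma^{-1/2}$ gives the stated mean.
Since $|g|\le1$, every unit vector $u$ satisfies $|u^\top v|\le\E|u^\top G|\le\sqrt2$. \qed

\section{Proof of Lemma \ref{lem:V}}\label{app:V}

With $q=\lceil p/2\rceil$, the chi-squared moment formula gives
\[
  \E\|W_1\|^{2q}=d(d+2)\cdots(d+2q-2)\le(d+p)^q .
\]
Hence every difference $W_j-W_k$ has $L^p$ norm at most $\kappa=\sqrt{2(d+p)}$.
The same bound therefore holds for each $Z_m$, for each vector
\[
  h_{jk}=\big(2f(\beta^\top(X_j-X_k))-1\big)(W_j-W_k),
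\]
and, by Jensen's inequality, for all of their conditional expectations.

Let $\F_\ell$ be generated by the first $\ell$ entries of the list
\[
  W_1,\ \dots,\ W_N,\ (I_1,J_1,Y_1),\ \dots,\ (I_M,J_M,Y_M),
\]
and let $D_\ell=\E[V\mid\F_\ell]-\E[V\mid\F_{\ell-1}]$.
These $N+M$ martingale differences sum to $V-\E V$.

\emph{Features.}
We have $\E[V\mid\F_N]=N^{-2}\sum_{j,k\in[N]}h_{jk}$.
So, for $i\in[N]$,
\[
  D_i=\frac1{N^2}\sum_{j,k\in[N]}\big(\E[h_{jk}\mid\F_i]-\E[h_{jk}\mid\F_{i-1}]\big).
\]
A term with $i\notin\{j,k\}$ vanishes, because $W_i$ is then independent of $(h_{jk},W_1,\dots,W_{i-1})$.
Fewer than $2N$ terms remain, each of $L^p$ norm at most $2\kappa$.
Thus $\|D_i\|_{L^p}\le4\kappa/N$.

\emph{Comparisons.}
The triples are independent given $\F_N$, so $D_{N+m}=(Z_m-\E[Z_m\mid\F_N])/M$.
Thus $\|D_{N+m}\|_{L^p}\le2\kappa/M$.

Lemma~\ref{lem:mart} now gives
\[
  \|V-\E V\|_{L^p}^2\le p\,\kappa^2\Big(\frac{16}N+\frac4M\Big)\le40r^2 .
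\]
By Lemma~\ref{lem:mean}, $\|\E V-v\|\le\sqrt2/N$.
This is at most $r/3$, because $r^2\ge6/N$ and $N\ge4$.
The lemma follows from $\sqrt{40}+1/3<7$. \qed

\section{Proof of Lemma \ref{lem:S}}\label{app:S}

Let $k=N-d-2$ and $\rho=\sqrt{(d+p)/N}\le1/6$, so that $k\ge35N/36$.
Subtracting the sample mean is an orthogonal projection of rank $N-1$ on $\R^N$.
Therefore $S=H^\top H/k$ for an $(N-1)\times d$ matrix $H$ with i.i.d.\ $\mathcal N(0,1)$ entries.
Apply Lemma~\ref{lem:sv} with $u=\sqrt{2p}$, and note that $0\le\sqrt{N-1}-\sqrt k\le\sqrt{d+1}$.
With probability at least $1-2e^{-p}$, every singular value $x$ of $H/\sqrt k$ satisfies
\[
  |x-1|\le\frac{\sqrt d+\sqrt{2p}+\sqrt{d+1}}{\sqrt k}
  \le(\sqrt3+1)\sqrt{\frac{d+p}{k}}\le3\rho\le\frac12 .
\]
The eigenvalues of $S^{-1}$ are the numbers $x^{-2}$, and
\[
  |x^{-2}-1|=(x^{-1}+x^{-2})\,|x-1|\le6\,|x-1|\le18\rho .
\]
This proves the lemma. \qed

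\section{Why \eqref{eq:large} cannot be omitted}\label{app:large}

This appendix is not used in the proof of Theorem~\ref{th:main}.
Fix any positive constants $C,c_2,c_3$ in \eqref{eq:hyp} and \eqref{eq:orig}, and let $K=\max\{\sqrt C,\sqrt{2c_3}\}$.
Take the logistic $f$ and
\[
  N=d+3,\quad t=K\log N,\quad \epsilon=\tfrac12,\quad \Sigma=4t^2I,\quad \beta=e_1/(2t).
\]
Then $\epsilon\sqrt{\lambda_d}=t$, and \eqref{eq:hyp} holds once $M$ is large.
Also $v=c_1e_1$, where $c_1>0$ does not depend on $d$.
For large $d$, the quantity \eqref{eq:orig} is at most $c_2/N$.

The first coordinate of $V$ has mean at least $c_1/2$ and second moment at most $2$.
The Paley--Zygmund inequality, applied to its absolute value, gives $\Pr(\|V\|\ge c_1/4)\ge c_1^2/32$.
Here $S=H^\top H$, where $H$ is a $(d+2)\times d$ standard Gaussian matrix independent of $V$.
The number $1/(S^{-1})_{11}$ is the squared distance from the first column of $H$ to the span of the others, so its law is $\chi^2_3$.
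By rotation invariance, the same holds for $1/(u^\top S^{-1}u)$ for every fixed unit vector $u$.

Condition on $V\ne0$ and take $u=V/\|V\|$.
Then
\[
  2t\,\|\hat\beta-c_1\beta\|=\|S^{-1}V-v\|\ge\|V\|\,u^\top S^{-1}u-c_1,
\]
and consequently
\[
  \Pr\big(\|\hat\beta-c_1\beta\|\ge\epsilon\big)
  \ge\frac{c_1^2}{32}\,\Pr\Big(\chi^2_3\le\frac{c_1}{4(t+c_1)}\Big).
\]
The right side has order $(\log N)^{-3/2}$, which exceeds $c_2/N$ for large $d$.

\end{document}
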